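# When the deformed Halley method has higher order than Newton's method in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved a local error estimate for the deformed Halley method with parameters $\alpha,\lambda$ under a Hölder condition on the first derivative. Its exponent is the same as for Newton's method. We ask when it can be larger than Newton's on an individual continuously differentiable operator. Here the order of a method is the best exponent in its one-step error estimate at a regular solution. Let $\lambda>0$ and $\rho=1+\alpha\lambda$. If $0<|\rho|\le1$, which covers all parameters admitted by their theorem except $\alpha\lambda=-1$, the two methods always have the same order. If $|\rho|>1$, we determine exactly which Newton orders greater than one can be exceeded. They form an increasing sequence, given by a transcendental equation, together with the closed half-line starting at its limit. The sequence is realized by scalar equations. The half-line is realized in Hilbert space, while its interior cannot occur in finite dimension.

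*Keywords:* deformed Halley method, Newton's method, Banach space, local convergence, lower bound.

*2020 MSC:* 65J15, 65H05, 47J25, 34K25.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open, and consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:D\to Y$ is continuously Fréchet-differentiable. A local convergence analysis starts from assumptions near a solution $x^*$. It produces a ball of admissible initial points and a bound for the error after each step. We study the exponent in this bound for the deformed Halley method (DHM)

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n+\alpha F'(x_n)^{-1}F(x_n),\\
H_n&=\tfrac1\lambda F'(x_n)^{-1}\big[F'(x_n+\lambda(z_n-x_n))-F'(x_n)\big],\\
x_{n+1}&=y_n+\tfrac12H_n\big(I-\tfrac12H_n\big)^{-1}(y_n-x_n),
\end{aligned} \tag{1.2}$$

with $\alpha\in\mathbb R$ and $\lambda>0$. For $\alpha=1$ this is Halley's method with a difference quotient in place of $F''$, and it is cubically convergent on smooth operators. Zhao and Wu [13] gave its semilocal analysis. Argyros and George [1] gave a local analysis that uses only $F'$. Apart from a center-Hölder constant and the size of the domain, which affect the radius, their conditions $(\mathcal C)$ are:

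$(\mathcal C_1)$ $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$;

$(\mathcal C_2)$ $\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p$ on $D$, for some $p\in(0,1]$;

$(\mathcal C_3)$ $\|F'(x^*)^{-1}F'(x)\|\le M$ on $D$;

$(\mathcal C_4)$ $M|1+\alpha|<1$ and $\lambda\in(0,1]$.

Their estimate has the form $\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{1+p}$. The Newton point $y_n$ already satisfies such a bound. So it is natural to ask whether the remaining three substeps raise the exponent, at least for some operators.

Write $y(x)$ and $T(x)$ for the points $y_n$ and $x_{n+1}$ obtained from $x_n=x$. Define the orders $q_N,q_D\in[1,\infty]$ of the two methods by

$$\begin{aligned}
q_N&=\sup\{q:\ \|y(x)-x^*\|=O(\|x-x^*\|^q)\text{ as }x\to x^*\},\\
q_D&=\sup\{q:\ \|T(x)-x^*\|=O(\|x-x^*\|^q)\text{ as }x\to x^*\}.
\end{aligned} \tag{1.3}$$

For motivation, take $f(x)=x+x|x|^{1/2}$, $x^*=0$ and $\lambda=1$. Then $q_N=3/2$. We also have $q_D=3/2$ for all $\alpha\in(-2,0)$, and even for the cubic choice $\alpha=1$. Yet $q_D=2$ for $\alpha=16/9$. A gain in order thus seems to require a match between the parameters and the behavior of the operator at $x^*$.

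We make this precise assuming only $(\mathcal C_1)$ and continuity of $F'$. Put $\rho=1+\alpha\lambda$.

- If $0<|\rho|\le1$, then $q_D=q_N$ for every operator. Since $M\ge1$, condition $(\mathcal C_4)$ forces $|\rho|<1$. Hence, unless $\alpha\lambda=-1$, no additional hypothesis on $F$ can raise the exponent in [1] above Newton's.
- If $|\rho|>1$ and $p>0$, an operator with $q_D>q_N=1+p$ exists if and only if $p$ belongs to an explicit sequence $p_k\uparrow p_\infty$ or $p\ge p_\infty$. Here $p_\infty=\ln(1+2\lambda)/\ln|\rho|$.
- Every $p_k$ occurs for a scalar equation. If $|\rho|\le e^\pi$, the equation can be chosen so that DHM solves it in one step from every nearby point.
- The values $p>p_\infty$ occur in $\ell^2$, but never in finite dimension.

Earlier results concern classes of operators. Ferreira [7] treats optimal Newton radii, Jiao and Gao [8] derive orders from Hölder conditions, and [6, 9] bound the order attainable with given evaluations. Such results leave open what happens on a particular operator. Berger, Absil, Jungers and Nesterov [3] recover Hölder continuity of a gradient from Taylor remainder bounds, but they use these bounds at all base points. We use a single solution, and we know of no earlier comparison of this kind for DHM.

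The principle that exceptional decay rates are real parts of characteristic roots comes from Mercerian theory [4, Chapter 5] and from Perron-type theorems for delay equations [10]. The difficulty here is that the merely continuous $F'$ is evaluated at a point that itself depends on $F'$. This is also the source of the dependence on dimension.

We write $\overline U(w,r)$ for the closed ball with center $w$ and radius $r$. Section 2 contains the comparison theorems and the constructions that show their sharpness. Section 3 contains examples.

## 2. Local convergence

We first introduce the functions and parameters used in the statements. Throughout this section $\lambda>0$ and

$$\rho=1+\alpha\lambda\ne0,\qquad b=1+2\lambda,\qquad a=\ln|\rho|.$$

For complex $s$ with $\operatorname{Re}s>-1$, define

$$\begin{aligned}
g(s)&=\frac{1+bs}{1+s}=b-\frac{2\lambda}{1+s},\\
m_1(s)&=b-e^{as}-\frac{e^{as}-1}{s}=\frac{1+s}{s}\big(g(s)-e^{as}\big),\\
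m_2(s)&=g(s)+e^{as}.
\end{aligned} \tag{2.1}$$

Then $m_1(0)=2\lambda-a$ and $m_2(0)=2$. Direct calculation gives

$$1<|g(s)|<b,\qquad \operatorname{Re}g(s)\ge1\qquad(\operatorname{Re}s\ge0,\ s\ne0). \tag{2.2}$$

Thus a zero $s\neq0$ of $m_1$ or $m_2$ with $\operatorname{Re}s\ge0$ satisfies $1<e^{a\operatorname{Re}s}<b$. If $|\rho|\le1$, neither function vanishes in the closed right half-plane.

Suppose that $|\rho|>1$, and put $p_\infty=(\ln b)/a$. The zeros just described are the solutions with $\operatorname{Re}s>0$ of

$$s=\frac{\pi ik+\operatorname{Log}g(s)}{a},\qquad k\in\mathbb Z. \tag{2.3}$$

Even $k$ correspond to $m_1$ and odd $k$ to $m_2$. Conjugation changes the sign of $k$. The right side of (2.3) is a bounded holomorphic self-map of the right half-plane, so it has at most one fixed point by the Schwarz lemma.

For $k\ge1$ it maps the rectangle $0\le\operatorname{Re}s\le p_\infty$, $|a\operatorname{Im}s-\pi k|\le\pi/2$ into itself. Hence it has a fixed point $s_k$. By (2.2), and since $\operatorname{Im}g(s)$ has the sign of $\operatorname{Im}s$,

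$$0<\operatorname{Re}s_k<p_\infty,\qquad \pi k<a\operatorname{Im}s_k<\pi(k+\tfrac12). \tag{2.4}$$

For $k=0$ a fixed point must be real, by uniqueness. On $[0,\infty)$ the function $\ln g$ is bounded and strictly concave, with value $0$ and slope $2\lambda$ at the origin. So a fixed point $s_0>0$ exists exactly when $a<2\lambda$.

Put $p_k=\operatorname{Re}s_k$. Since $g(s_k)\to b$, we have $p_k\to p_\infty$. For $s=p+i\tau$, the equality $|g(s)|=e^{ap}$ reads

$$\tau^2=\big[(1+p)e^{ap}-1-bp\big]\,\frac{(1+p)e^{ap}+1+bp}{b^2-e^{2ap}}.$$

The bracket is strictly convex on $[0,\infty)$ and vanishes at $0$. It therefore increases on the part of $(0,p_\infty)$ where it is nonnegative. The fraction also increases. By (2.4), the sequence $p_k$ is strictly increasing.

Let $K$ consist of the positive even integers if $\rho>1$, and of all positive integers if $\rho<-1$. In both cases add $0$ to $K$ when $a<2\lambda$. For $\alpha=1$ we have $g(1)=\rho$ and $b<\rho^2$, so $p_0=1<p_\infty<2$.

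We can now state the main result.

**Theorem 2.1.** *Let $F$ be continuously differentiable and satisfy $(\mathcal C_1)$. Let $\lambda>0$ and $\rho\ne0$. Then $q_D\ge q_N$, with equality if $|\rho|\le1$. If $|\rho|>1$ and $q_D>q_N$, then one of the following holds:*

1. *$q_N=1+p_k$ for some $k\in K$;*
2. *$q_N\ge1+p_\infty$;*
3. *$q_N=1$ and $a=2\lambda$.*

*If $\dim X<\infty$, or if $F'$ is Lipschitz near $x^*$, the second alternative can be replaced by $q_N=1+p_\infty$.*

*Proof.* We may assume $x^*=0$, $Y=X$ and $F'(0)=I$.

*Step 1: an identity between the two errors.* Put

$$N(x)=F'(x)x-F(x),\qquad v(x)=\rho x-\alpha\lambda\,y(x).$$

Then $y(x)=F'(x)^{-1}N(x)=o(\|x\|)$, and $v(x)$ is the second point at which (1.2) evaluates $F'$. With $B(x)=(bF'(x)-F'(v(x)))/(2\lambda)$, method (1.2) becomes $T(x)=x-B(x)^{-1}F(x)$. Hence

$$2\lambda B(x)T(x)=E(x):=bF'(x)x-F'(v(x))x-2\lambda F(x). \tag{2.5}$$

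Both $F'(x)$ and $B(x)$ tend to $I$ as $x\to0$. So the methods are defined near $0$, and $q_N,q_D$ are the orders of vanishing of $N,E$.

Writing $v=v(x)$ and using continuity of $F'$ at $0$, we obtain

$$\rho F'(v)x=N(v)+F(v)+F'(v)(\rho x-v)=N(v)+F(\rho x)+o(\|N(x)\|).$$

Consequently

$$E(x)=bN(x)-\rho^{-1}N(v(x))-J(x)+o(\|N(x)\|), \tag{2.6}$$

where $J(x)=\rho^{-1}F(\rho x)-F(x)$. Note that $J'(x)\to0$ as $x\to0$. We also have

$$\frac{d}{d\theta}\frac{F(\theta x)}\theta=\frac{N(\theta x)}{\theta^2}. \tag{2.7}$$

If $N(x)=O(\|x\|^{1+p})$ with $p>0$, integration over $(0,1]$ gives

$$F(x)-x=O(\|x\|^{1+p}),\qquad F'(x)x-x=O(\|x\|^{1+p}). \tag{2.8}$$

Then $J$ and $E$ are $O(\|x\|^{1+p})$ as well. This proves $q_D\ge q_N$.

Let $\Sigma$ be empty if $|\rho|\le1$. Otherwise let $\Sigma=\{p_k:k\in K\}\cup\{p_\infty\}$, with $0$ added when $a=2\lambda$. This set is closed. We shall prove the following.

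**Claim.** *Let $0\le p'<p$ and $[p',p]\cap\Sigma=\emptyset$. If $|\rho|^{p}>b$, assume also that $\dim X<\infty$ or that $F'$ is Lipschitz near $0$. If $N(x)=O(\|x\|^{1+p'})$ and $E(x)=O(\|x\|^{1+p})$, then $N(x)=O(\|x\|^{1+p})$.*

The Claim implies the theorem. Indeed, suppose that $q_D>q_N$ in a case that the theorem excludes. Choose $p$ slightly above $q_N-1$ and $p'$ slightly below it, taking $p'=0$ if $q_N=1$. The Claim then contradicts the definition of $q_N$.

To prove the Claim, fix a small $r>0$ such that $F'$ is bounded on $\overline U(0,r)$. For $0<\varepsilon\le1$ put

$$W(x)=\|x\|^{1+p}+\varepsilon\|x\|^{1+p'},\qquad A=\sup_{0<\|x\|\le r}\frac{\|N(x)\|}{W(x)}<\infty.$$

It suffices to bound $A$ independently of $\varepsilon$. All constants and all $O$ and $o$ terms in Steps 2–4 are uniform in $\varepsilon$. Since $[p',p]$ misses $\Sigma$, the function $|\rho|^t-b$ has a constant nonzero sign for $t\in[p',p]$.

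*Step 2: replacing $v(x)$ by $\rho x$.* Call a quantity *negligible* if its norm is at most $(o(1)A+O(1))W(x)$ as $x\to0$. Define

$$\xi_0=v(x),\quad \xi_0'=\rho x,\qquad \xi_{j+1}=v(\xi_j),\quad \xi'_{j+1}=v(\xi'_j).$$

If $|\rho|^p>b$, we extend both sequences to negative $j$ as follows. For small $w$, the map $\xi\mapsto(w+\alpha\lambda y(\xi))/\rho$ sends $\overline U(0,2\|w\|/|\rho|)$ into itself. In finite dimension it has a fixed point by Brouwer's theorem. If $F'$ is Lipschitz, it is a contraction, because $y(\xi)=\xi-F'(\xi)^{-1}F(\xi)$ has Lipschitz constant $O(\|w\|)$ on this ball. In either case $v(\xi)=w$ for some $\xi=w/\rho+o(\|w\|)$.

For each fixed $j$, both $\xi_j$ and $\xi_j'$ are defined for small $x$ and equal $\rho^{j+1}x+o(\|x\|)$. Moreover $\xi_0-\xi_0'=-\alpha\lambda y(x)$ and

$$\xi_{j+1}-\xi'_{j+1}=\rho(\xi_j-\xi_j')-\alpha\lambda\big(y(\xi_j)-y(\xi'_j)\big).$$

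Thus $\|\xi_j-\xi_j'\|=O(AW(x))$. Since $J'\to0$, the difference $J(\xi_j)-J(\xi'_j)$ is negligible.

Put $d_j=N(\xi_j)-N(\xi_j')$. Subtracting (2.6) at $\xi_j$ and at $\xi_j'$ shows that $bd_j-\rho^{-1}d_{j+1}$ is negligible. Hence $d_0-(b\rho)^{-j}d_j$ is negligible for each fixed $j$. For sufficiently small $x$,

$$\|(b\rho)^{-j}d_j\|\le4AW(x)\max_{t\in\{p',p\}}|\rho|^{1+t}\big(|\rho|^t/b\big)^j.$$

The maximum tends to $0$ as $j\to+\infty$ if $|\rho|^p<b$, and as $j\to-\infty$ if $|\rho|^p>b$. So for every $\eta>0$ we have $\|d_0\|\le(\eta A+C_\eta)W(x)$ on a ball whose radius does not depend on $\varepsilon$.

Now put

$$E_0(x)=bN(x)-\rho^{-1}N(\rho x)-J(x)=bF'(x)x-F'(\rho x)x-2\lambda F(x).$$

By (2.6), for every $\eta>0$ there is $C_\eta$ such that

$$\|E_0(x)\|\le(\eta A+C_\eta)W(x)\qquad\text{for }\|x\|\le r_1:=r/\max\{1,|\rho|\}. \tag{2.9}$$

Away from the origin this follows by enlarging $C_\eta$, since $E_0$ is bounded and $W(x)\ge\|x\|^{1+p}$.

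*Step 3: two convolution inequalities.* For Borel functions on $\mathbb R$ put

$$w(t)=e^{-pt}+\varepsilon e^{-p't},\qquad \|\varphi\|_w=\sup_t|\varphi(t)|/w(t),$$

$$\begin{aligned}
L_1\varphi(t)&=b\varphi(t)-\varphi(t-a)-\int_0^a\varphi(t-u)\,du,\\
L_2\varphi(t)&=b\varphi(t)+\varphi(t-a)-2\lambda\int_{-\infty}^0e^u\varphi(t-u)\,du.
\end{aligned}$$

We show, for $i=1$ and also for $i=2$ when $\rho<0$, that

$$\|\varphi\|_w\le C\|L_i\varphi\|_w\qquad\text{whenever }\|\varphi\|_w<\infty. \tag{2.10}$$

This is a case of Wiener's lemma, and we include the argument.

Let $\mathcal M$ be the convolution algebra of measures with finite norm $\int\max\{e^{p'u},e^{pu}\}\,d|\mu|(u)$. Convolution with $\mu$ increases $\|\cdot\|_w$ by at most this factor. Write $\hat\mu(s)=\int e^{su}d\mu(u)$. The operator $L_i$ is convolution with $\nu-\kappa\in\mathcal M$, where $\nu=b\delta_0\mp\delta_a$, $\hat\kappa(s)=O(1/|s|)$ and $\hat\nu-\hat\kappa=m_i$.

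Since $e^{at}\ne b$ on $[p',p]$, a geometric series in $\delta_a$ or in $\delta_{-a}$ inverts $\nu$ in $\mathcal M$. Put $\kappa_1=\nu^{-1}*\kappa$. For small $d>0$, the function $\hat\kappa_1$ is holomorphic and $O(1/|s|)$ on the strip $p'-d\le\operatorname{Re}s\le p+d$. By the definition of $\Sigma$, we may take $d$ so small that $1-\hat\kappa_1$ has no zero there.

The function $\hat\kappa_1^2/(1-\hat\kappa_1)$ is then holomorphic and $O(|s|^{-2})$ on the strip. Fourier inversion and a shift of the contour show that it is the transform of a function $\kappa_2$ with

$$|\kappa_2(u)|\le C\min\{e^{-(p'-d)u},e^{-(p+d)u}\}.$$

So $\kappa_2\in\mathcal M$, and $\nu^{-1}*(\delta_0+\kappa_1+\kappa_2)$ is the inverse of $\nu-\kappa$. This proves (2.10).

*Step 4: restriction to lines.* Fix a unit vector $h$ and a functional $\ell$ of norm one, and let $f(\tau)=\ell F(\tau h)$. If $\rho>0$, put $f_1=f$ and $f_2=0$. If $\rho<0$, let $f_1$ and $f_2$ be the odd and even parts of $f$. For $\tau=e^{-t}\le r$ define

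$$\varphi_1(t)=f_1'(\tau)-f_1(\tau)/\tau,\qquad\varphi_2(t)=f_2'(\tau),$$

and let both functions vanish for $e^{-t}>r$. They are bounded uniformly in $h$ and $\ell$. They also have finite $\|\cdot\|_w$ norm. For $\varphi_1$ this follows from $A<\infty$. For $\varphi_2$ it follows from boundedness if $p'=0$, and from (2.8) with exponent $p'$ otherwise.

For $\tau\le r_1$, direct integration gives

$$L_i\varphi_i(t)=bf_i'(\tau)-f_i'(\rho\tau)-2\lambda f_i(\tau)/\tau .$$

Apart from the trivial case $f_2=0$, this is $\tau^{-1}$ times the function $\ell E_0(\tau h)$, or times its odd or even part. For $\tau>r_1$, the left side is bounded and $w(t)\ge r_1^p$. Hence (2.9) and (2.10) give $\|\varphi_i\|_w\le C(\eta A+C_\eta)$, with $C$ independent of $\eta$, $h$ and $\ell$.

Since $w$ is decreasing, $|f_2(\tau)|/\tau\le\|\varphi_2\|_ww(t)$. Therefore

$$|\ell N(\tau h)|\le(\|\varphi_1\|_w+2\|\varphi_2\|_w)\,W(\tau h)\qquad(0<\tau\le r).$$

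Taking suprema yields $A\le3C(\eta A+C_\eta)$. The choice $\eta=1/(6C)$ bounds $A$ independently of $\varepsilon$. Letting $\varepsilon\to0$ proves the Claim. $\square$

We next compare the error constants. Let $Q_N(p)$ and $Q_D(p)$ be the upper limits, as $x\to x^*$, of $\|y(x)-x^*\|/\|x-x^*\|^{1+p}$ and $\|T(x)-x^*\|/\|x-x^*\|^{1+p}$. They may be infinite.

**Theorem 2.2.** *Let $F$ be as in Theorem 2.1.*

*(a) If $\alpha>0$, $a<2\lambda$ and $0<p<p_0$, then*

$$Q_D(p)\ge\gamma(p)\,Q_N(p),\qquad \gamma(p)=1-\frac{(1+p)(\rho^p-1)}{2\lambda p}>0, \tag{2.11}$$

*and $\gamma(p)$ is best possible. For $\alpha=1$ this covers all $p\in(0,1)$.*

*(b) If $-1<\alpha\lambda<0$ and $p\ge1$, then $Q_D(p)\ge Q_N(p)$.*

*Proof.* We may assume $Q_D(p)<\infty$. In both cases the Claim applies with $p'=0$, so $Q_N(p)<\infty$. Since $\rho>0$, (2.7) gives $J(x)=\int_1^\rho N(\theta x)\theta^{-2}d\theta$. Taking upper limits in (2.6), we find

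$$bQ_N(p)\le2\lambda Q_D(p)+\Big(\rho^p+\frac{|\rho^p-1|}{p}\Big)Q_N(p).$$

In case (b) the parenthesis is at most $1$, which gives the assertion. In case (a) we obtain (2.11), and $\gamma=m_1/(2\lambda)$ is positive on $[0,p_0)$. For $f(x)=x+x|x|^p$ we have $N(x)=px|x|^p$. Then (2.6) gives $E(x)=(m_1(p)+o(1))N(x)$, so equality holds. $\square$

The next two theorems show that every value in the first two alternatives of Theorem 2.1 occurs.

**Theorem 2.3.** *Let $|\rho|>1$ and $k\in K$. There is a real function $f$ near $0$, with $f(0)=0$, $f'(0)=1$ and $f'$ Hölder continuous of exponent $\min\{1,p_k\}$, such that*

$$q_N=1+p_k,\qquad q_D\ge1+2p_k.$$

*If $k=0$ or $\pi k\ge a$, then $f$ can be chosen so that, in addition, $T(x)=0$ for all $x$ near $0$. This includes every $k\in K$ when $|\rho|\le e^\pi$.*

*Proof.* Write $s=s_k$, $p=p_k$ and $\Lambda=g(s)$. The function $\chi(x)=(\operatorname{sgn}x)^k|x|^s$, with $\chi(0)=0$, is multiplicative. By (2.3) and the definition of $K$, it satisfies $\chi(\rho)=\Lambda$.

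Take first $f(x)=x+x\operatorname{Re}\chi(x)$. Then $N(x)=x\operatorname{Re}(s\chi(x))$, so $q_N=1+p$. The bound $|f''(x)|\le C|x|^{p-1}$ gives the Hölder condition. Also

$$E_0(x)=x\operatorname{Re}\big[\big(1+bs-(1+s)\Lambda\big)\chi(x)\big]=0.$$

Hence $E(x)=x\big(f'(\rho x)-f'(v(x))\big)=O(|x|^{1+2p})$.

For the last assertion we must solve $f'(v(x))=bf'(x)-2\lambda f(x)/x$ exactly. We seek $f'$ as an analytic function of $\chi$ and $\bar\chi$, following the idea of the parameterization method [5].

Let $\mathcal H$ be the space of bounded holomorphic functions $u(\omega_1,\omega_2)$ on the unit bidisc with $u(0)=0$, under the supremum norm. Let $\mathcal H_2$ be the subspace of functions whose linear terms vanish. For small $u\in\mathcal H$ put

$$Pu(\omega)=\int_0^1u(\theta^s\omega_1,\theta^{\bar s}\omega_2)\,d\theta,\qquad c_u=\frac1\rho\Big(1+\alpha\lambda\frac{1+Pu}{1+u}\Big),$$

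$$\Theta_u(\omega)=\big(\Lambda c_u(\omega)^s\omega_1,\ \bar\Lambda c_u(\omega)^{\bar s}\omega_2\big).$$

Here $c_u=1+O(\|u\|)$ and $c_u(0)=1$.

Fix $\vartheta\in(|\Lambda|^{-1},1)$. For $\omega$ in the unit bidisc and small $u$, Cauchy's estimates show that

$$\zeta\mapsto\big(\Lambda^{-1}c_u(\zeta)^{-s}\omega_1,\ \bar\Lambda^{-1}c_u(\zeta)^{-\bar s}\omega_2\big)$$

is a contraction of the closed bidisc of radius $\vartheta$. Its fixed point $S_u(\omega)$ is holomorphic in $(u,\omega)$, being a uniform limit of Picard iterates. By uniqueness, $S_u(\Theta_u(\omega))=\omega$ for small $\omega$. Thus

$$\mathcal G(u)=u-(bu-2\lambda Pu)\circ S_u$$

is a bounded holomorphic map from a ball of $\mathcal H$ into $\mathcal H$. We have $\mathcal G(0)=0$ and $\mathcal G'(0)=I-\mathcal K$, where $\mathcal Ku=(bu-2\lambda Pu)\circ S_0$.

The operator $\mathcal K$ is compact by Montel's theorem. It multiplies the coefficient of $\omega_1^j\omega_2^l$ by

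$$\Lambda^{-j}\bar\Lambda^{-l}g(js+l\bar s). \tag{2.12}$$

For $j+l=1$ this equals $1$. Since $S_u(0)=0$ and $S_u$ has the same linear part as $S_0$, the map $\mathcal G$ takes values in $\mathcal H_2$.

For $j+l\ge2$ the number (2.12) differs from $1$. If $k=0$, this follows from uniqueness of the positive root $s_0$. If $\pi k\ge a$, then $|s|>1$ by (2.4), and so

$$|1+bs|^2-b|1+s|^2=(b-1)(b|s|^2-1)>0.$$

Thus $|\Lambda|^2>b$, and (2.12) has modulus less than $1$ by (2.2).

By the Fredholm alternative, $I-\mathcal K$ is invertible on $\mathcal H_2$. For small $\varepsilon>0$, the implicit function theorem gives a unique small $u_2\in\mathcal H_2$ such that $u=\varepsilon(\omega_1+\omega_2)+u_2$ solves $\mathcal G(u)=0$. Hence, near $0$,

$$u\circ\Theta_u=bu-2\lambda Pu. \tag{2.13}$$

The map $\mathcal G$ commutes with the involution $u\mapsto\overline{u(\bar\omega_2,\bar\omega_1)}$. By uniqueness, $u$ is real at the points $\omega(x)=(\chi(x),\overline{\chi(x)})$.

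Define $f(0)=0$ and $f'(x)=1+u(\omega(x))$. Then $f(x)/x=1+Pu(\omega(x))$ and $v(x)=\rho\,c_u(\omega(x))\,x$. So $\omega(v(x))=\Theta_u(\omega(x))$, and (2.13) says exactly that $E(x)=0$. Finally,

$$N(x)=2\varepsilon x\operatorname{Re}\Big(\frac{s}{1+s}\chi(x)\Big)+O(|x|^{1+2p}),\qquad |f''(x)|\le C|x|^{p-1}.$$

These give $q_N=1+p$ and the Hölder condition. $\square$

Above $p_\infty$, the proof of Theorem 2.1 used a fixed point theorem to show that $v$ is locally onto. In Hilbert space we can make $v$ avoid selected regions and place a Newton error there. We use the following case of a theorem of Azagra and Cepedello Boiso [2]: *there is a Lipschitz retraction $R$ of the closed unit ball of $\ell^2$ onto its sphere that is continuously differentiable in the open ball.*

**Theorem 2.4.** *Let $|\rho|>1$ and $p\ge p_\infty$. There is a continuously differentiable $F:\ell^2\to\ell^2$ with $F(0)=0$ and $\|F'(x)-I\|\le C\|x\|^p$, for which $q_N=1+p$ and $q_D=\infty$ at $x^*=0$.*

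*Proof.* Since $R$ is Lipschitz and fixes the sphere, there is $r_*\in(\frac12,1)$ such that $\langle R(\omega),\omega\rangle\ge0$ for $r_*\le\|\omega\|\le1$. Multiply $2R$ by a smooth nonnegative radial cutoff that equals $1$ for $\|\omega\|\le r_*$ and $0$ for $\|\omega\|\ge(1+r_*)/2$. We obtain a bounded $C^1$ map $V:\ell^2\to\ell^2$, with bounded derivative, such that

$$\|\omega+V(\omega)\|\ge\tfrac12\qquad(\omega\in\ell^2). \tag{2.14}$$

Fix a smooth radial function $\beta$ on $\ell^2$ with $\beta(0)=1$ and $\beta(\omega)=0$ for $\|\omega\|\ge\frac14$. Fix also a smooth function $\kappa$ on $\mathbb R$, supported in $[-2,2]$, with $\kappa(t)=t$ for $|t|\le1$.

We work in $X=\mathbb R\times\ell^2\times\mathbb R\cong\ell^2$ and write $x=(\tau,\xi,\eta)$. The operator will be $F=I+\Phi$, where $\Phi$ is a sum of blocks $(0,\psi(\tau,\xi),\varphi(\tau,\xi))$ indexed by $i=1,2,\dots$

*The $i$th block.* Given $t_i\in(0,|\rho|^{-2})$ and a positive integer $n$, put

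$$r=|\rho|^{-n}t_i,\qquad h=r^{p+1/i},\qquad\delta=r^{1+p+i}.$$

Since $b\le|\rho|^p$, we can fix $n$ so large that $b^nh\le t_i^{\,i}$. Choose the numbers $t_i\to0$ successively so that the zones $|\rho|^{-3}r<|\tau|<|\rho|^2t_i$ of different blocks are disjoint. For small $\varepsilon>0$ the slabs

$$S_j=\{x:\ |\tau/(\rho^jr)-1|\le4\varepsilon\},\qquad-2\le j\le n+1,$$

are disjoint and lie in the $i$th zone. Define

$$\begin{aligned}
\varphi_0(\tau,\xi)&=hr\varepsilon\,\kappa\Big(\frac{\tau/r-1}{\varepsilon}\Big)\beta(\xi/\delta),\\
\varphi(\tau,\xi)&=\sum_{j=0}^n(b\rho)^j\varphi_0(\rho^{-j}\tau,\rho^{-j}\xi),\\
\psi(\tau,\xi)&=-\frac{2\varepsilon\delta}{\alpha\lambda}\,\kappa\Big(\frac{\rho\tau/r-1}{2\varepsilon}\Big)V(\rho\xi/\delta).
\end{aligned}$$

Thus $\psi$ is supported in $S_{-1}$, and the $j$th term of $\varphi$ is supported in $S_j$.

The parameter $\varepsilon$ is chosen last. Constants in $O(\varepsilon)$ may depend on the block, while constants $C$ do not. The functions $\psi,\varphi$ and their $\xi$-derivatives are uniformly $O(\varepsilon)$. We take $\varepsilon$ so small that they have norm at most $\delta$.

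*The order of Newton's method.* We have $\|\psi_\tau\|\le C\delta/r$. On $S_j$, $0\le j\le n$, we have $|\varphi_\tau|\le Cb^jh\le C|\tau|^p$. Therefore

$$\|\Phi(x)\|\le C|\tau|^{1+p},\qquad\|\Phi'(x)\|\le C|\tau|^p.$$

So $F$ is $C^1$, including on the hyperplane $\tau=0$, and $q_N\ge1+p$. At $x=(r,0,0)$ we have $\|N(x)\|=rh=r^{1+p+1/i}$. Hence $q_N=1+p$.

*The order of DHM.* The first component of $y(x)$ is zero, so that of $v=v(x)$ is $\rho\tau$. By (2.5),

$$E(x)=b\Phi'(x)x-\Phi'(v)x-2\lambda\Phi(x).$$

This vanishes unless $x\in S_j$ for some block and some $-2\le j\le n$. For such $x$ near $0$,

$$\|E(x)\|\le C\delta+|\Delta|,\qquad\Delta=b\varphi_\tau(x)-\varphi_\tau(v).$$

There are four cases.

- If $j=-2$, both terms of $\Delta$ vanish.
- If $j=-1$, then $\varphi_\tau(x)=0$, and $\varphi_\tau(v)=0$ unless $|\rho\tau/r-1|\le2\varepsilon$. In that case put $\omega=\rho\xi/\delta$. The second component of $y(x)$ is
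$$(I+\psi_\xi)^{-1}(\tau\psi_\tau+\psi_\xi\xi-\psi)=-\frac{\delta}{\alpha\lambda}V(\omega)+O(\varepsilon).$$
So the second component of $v$ is $\delta(\omega+V(\omega))+O(\varepsilon)$. By (2.14), its norm exceeds $\delta/4$ if $\varepsilon$ is small enough. The factor $\beta$ then vanishes, and $\Delta=0$.
- If $0\le j<n$, then $\psi$ vanishes near $x$. The first two components of $v$ are $(\rho\tau,\rho\xi)$, and the definition of $\varphi$ gives $\Delta=0$.
- If $j=n$, then $|\Delta|\le Cb^nh\le Ct_i^{\,i}$, while $t_i\le C\|x\|$.

In all cases $\delta\le r^i$ and $r\le C\|x\|$. As $x\to0$ within the slabs, the block index $i$ tends to infinity. Hence $E(x)=O(\|x\|^q)$ for every $q$. $\square$

**Remark 2.5.** (a) For $|\rho|>1$, Theorems 2.1, 2.3 and 2.4 show that the set of $p>0$ for which some operator has $q_D>q_N=1+p$ is exactly

$$\{p_k:k\in K\}\cup[p_\infty,\infty).$$

Two boundary questions are not settled here. One is whether $p=p_\infty$ occurs in finite dimension or with a Lipschitz derivative. The other is whether $p=0$ occurs when $\ln|\rho|=2\lambda$.

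(b) For $\rho\ne0$ and continuous $F'$, Step 1 shows that the exponent $1+p$ in [1] needs only

$$\|F'(x)(x-x^*)-F(x)\|=O(\|x-x^*\|^{1+p})$$

in place of $(\mathcal C_2)$. This is $p$-order semismoothness at $x^*$ in the sense of Qi and Sun [11]. For $0<|\rho|\le1$, the Claim shows that it is also necessary. Thus it is the weakest possible replacement.

(c) The orders (1.3) describe the iteration maps, in the spirit of Traub [12] and of the estimates in [1]. They need not be the orders of individual sequences. For instance, the operator in Theorem 2.4 is triangular, and Newton's method terminates on it in two steps. In Theorem 2.3 with $k=0$, however, every Newton sequence starting at a small $x_0\ne0$ has exact order $1+p_0$, while DHM terminates in one step.

## 3. Numerical Examples

The decimal values below are rounded and are not used in the proofs.

**Example 3.1.** Let $\alpha=\lambda=1$, so that $\rho=2$ and $b=3$. The characteristic equation is $2^s=(1+3s)/(1+s)$. Iterating (2.3) gives the following Newton orders.

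| $k$ | $0$ | $2$ | $4$ | $6$ | limit |
|---|---|---|---|---|---|
| $1+p_k$ | $2$ | $2.561$ | $2.579$ | $2.582$ | $\log_26=2.585$ |

The first entry accounts for the familiar passage from quadratic to cubic convergence. For every even $k\ge0$, Theorem 2.3 gives a scalar equation with Lipschitz derivative and Newton order $1+p_k$ that DHM solves in one step. If $q_N<2$, then $q_D=q_N$ in every Banach space. If $q_N=3$, then $q_D=3$ in finite dimension, whereas $q_D=\infty$ is possible in $\ell^2$.

**Example 3.2.** The restriction $\rho\ne0$ in Theorem 2.1 is necessary. Let $\alpha\lambda=-1$, so that $v(x)=y(x)$. Given $p>0$, put $\mu=p/(1+p)$ and $c=(1+bp)p^{-\mu}$. On $\mathbb R^2$ define

$$F(\tau,\eta)=\big(\tau,\ \eta+\tau|\tau|^p+\psi(\tau,\eta)\big),\qquad\psi(\tau,\eta)=c|\eta|^\mu\tau\exp\big(-\tau^2e^{2/\eta^2}\big),$$

with $\psi(\tau,0)=0$. The functions $\psi$, $\psi_\eta$ and $\tau\psi_\tau$ are $O(|\eta|^q)$ for every $q$, and $|\psi_\tau|\le C|\eta|^\mu$. Thus $F$ is $C^1$.

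Up to terms vanishing to infinite order at $0$, the second component of $y(x)$ is $p\tau|\tau|^p$. Its first component is exactly zero, and $\psi_\tau(0,\eta)=c|\eta|^\mu$. By (2.5), again up to terms of infinite order,

$$E(x)=\big(0,\ (1+bp-cp^\mu)\tau|\tau|^p\big)=0.$$

Hence $q_N=1+p$ and $q_D=\infty$.

**Example 3.3.** We return to $f(x)=x+x|x|^{1/2}$ from the introduction, with $\lambda=1$. Formula (2.5) gives

$$y(x)=\big(\tfrac12+o(1)\big)x|x|^{1/2},\qquad T(x)=\Big(\frac{5-3\sqrt{|1+\alpha|}}{4}+o(1)\Big)x|x|^{1/2}.$$

For every $\alpha\in(-2,0)$, the error constant of DHM is larger than Newton's. For $\alpha=1$, the ratio of the two constants is $\gamma(\frac12)=(5-3\sqrt2)/2\approx0.379$. By Theorem 2.2, no continuously differentiable operator satisfying $(\mathcal C_1)$ gives a smaller ratio at order $3/2$ for these parameters.

For $\alpha=16/9$ we have $\sqrt\rho=5/3=g(\frac12)$, so $p_0=\frac12$. One more term of the expansion gives $T(x)=(\frac15+o(1))x|x|$, and $q_D=2$.
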